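\documentclass{elsart}
\usepackage{amsfonts,amssymb,amsmath}

\def\R{\mathbb R}\def\CC{\mathbb C}
\def\EE{\mathbb E}\def\PP{\mathbb P}\def\QQ{\mathbb Q}
\def\A{\mathbf A}\def\BB{\mathbf B}\def\W{\mathbf W}\def\RRR{\mathbf R}
\def\X{\mathbf X}\def\Y{\mathbf Y}
\def\x{\mathbf x}\def\y{\mathbf y}\def\z{\mathbf z}\def\w{\mathbf w}
\def\p{\mathbf p}\def\vv{\mathbf v}
\def\cI{{\cal I}}\def\cE{{\cal E}}\def\cG{{\cal G}}\def\cO{{\cal O}}
\def\eps{\varepsilon}
\def\dist{\text{dist}}\def\tr{\text{tr}\,}\def\diag{\text{diag}\,}
\def\ip#1#2{\langle #1,#2\rangle}

\begin{document}

\begin{frontmatter}
\title{Block structure of large random matrices conditioned on protruding
singular values\\ (for i.i.d.\ bounded entries)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An $m\times n$ matrix with independent, identically distributed bounded entries
is conditioned on its $k$ largest singular values being at least
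$\theta_1\sqrt{mn},\dots,\theta_k\sqrt{mn}$. It is proved that the conditioned
matrix is the sum of a random blown up (block-constant) matrix with a bounded
number of blocks, a Wigner-noise, and a remainder whose mean squared entry is at
most a negative power of $\min\{m,n\}$. This holds for almost all thresholds of
finite entropy cost, and for all of them if the distribution has no atom at
either end of its support. For entries with finitely many values we also
condition on having exactly $k$ protruding singular values, of any attainable
sizes and with a tolerance above the noise level. Then the mean squared entry of
the remainder tends to zero, and the number of blocks is bounded in terms of $k$
and the number of values alone. An example shows that, in the first setting, the
distance from a blown up matrix need not be of order $\sqrt{m+n}$.
\end{abstract}
\end{frontmatter}

\section{Introduction}

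Two-way classification of a data matrix by its singular value decomposition
rests on the expectation that a few large singular values indicate a chess-board
pattern, cf.~\cite{KBCG}. Bolla, Friedl and Kr\'amli~\cite{BFK} proved that such
a pattern, observed in noise, produces a bounded number of singular values of
order $\sqrt{mn}$, the others being $\cO(\sqrt{m+n})$. In the opposite direction
they recovered the pattern from the protruding singular values, but they had to
assume that the coordinates of the singular vectors already form tight clusters.

Some assumption is needed for an individual matrix. A 0-1 matrix whose $(i,j)$
entry is 1 with probability $ij/(mn)$ has one protruding singular value and no
block structure. Our goal is to show that such examples are exceptional: in a
typical matrix with protruding singular values the clusters appear by
themselves. We begin with the definitions.

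\begin{defn}
As in~\cite{BFK}, a random matrix is a {\em Wigner-noise} if its entries are
independent, have mean zero, and are bounded by a constant not depending on its
size. A real matrix is an {\em $N$-block blown up matrix} if its rows, and also
its columns, can be partitioned into at most $N$ classes (not necessarily
consecutive) so that it is constant on each block.
\end{defn}

Throughout, $\rho$ is a probability distribution whose support has convex hull
$[\alpha,\beta]$ with $\alpha<\beta$, and $K=\max\{|\alpha|,|\beta|\}$. Under
$\PP$ the entries of the $m\times n$ matrix $\A$ are independent with
distribution $\rho$. We write $\ell=\min\{m,n\}$ and let $\ell\to\infty$, with
no other relation between $m$ and $n$. The singular values are
$s_1\ge s_2\ge\dots$, while $\|.\|$ and $\|.\|_F$ are the spectral and the
Frobenius norm. Put
$$
 \Lambda(t)=\ln\int e^{t\xi}\,\rho(d\xi),\qquad
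 I(w)=\sup_{t\in\R}\,(tw-\Lambda(t)).
$$
The derivative $\Lambda'$ maps $\R$ bijectively onto $(\alpha,\beta)$, its
inverse is $I'$, and $0<\Lambda''\le K^2$. The last bound gives
\begin{equation}\label{strong}
 I(w)\ge tw-\Lambda(t)+\frac{(w-\Lambda'(t))^2}{2K^2},
\end{equation}
with equality for $w=\Lambda'(t)$. For $w=\Lambda'(t)$ let
$\rho_w(d\xi)=e^{t\xi-\Lambda(t)}\rho(d\xi)$, and if $w\in\{\alpha,\beta\}$ is
an atom of $\rho$, let $\rho_w$ be the point mass at $w$. Then $\rho_w$ has mean
$w$ and relative entropy $D(\rho_w\|\rho)=I(w)$. At an endpoint that is not an
atom, $I=\infty$. For a matrix $M$ with all $I(M_{ij})$ finite, $\QQ_M$ denotes
the law of a matrix with independent entries of distributions $\rho_{M_{ij}}$.
Such a matrix is $M$ plus a Wigner-noise.

\begin{defn}
A {\em kernel} is a measurable function $M(i,j)$ with values in
$[\alpha,\beta]$ on the product of two standard probability spaces, the rows
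with measure $\mu$ and the columns with measure $\nu$. Its singular values as an
operator $L^2(\nu)\to L^2(\mu)$ are $\sigma_1(M)\ge\sigma_2(M)\ge\dots$, its
norm in $L^2(\mu\times\nu)$ is $\|M\|_2$, and its {\em entropy cost} is
$\cI(M)=\iint I(M)\,d\mu\,d\nu$. A {\em weighted matrix} is a kernel on finite
spaces with positive weights.
\end{defn}

An ordinary matrix carries uniform weights, so that $\sigma_r=s_r/\sqrt{mn}$.
The singular value equations show that unit singular functions $u_r,v_r$ of a
kernel satisfy
\begin{equation}\label{sup}
 |u_r(i)|\le K/\sigma_r,\qquad |v_r(j)|\le K/\sigma_r .
\end{equation}

\begin{defn}
Fix $\theta=(\theta_1,\dots,\theta_k)$ with $\theta_1\ge\dots\ge\theta_k>0$. For
a tolerance $\Delta>0$ define the events
\begin{align*}
 \cE&=\{\,s_r(\A)\ge\theta_r\sqrt{mn}\ \ (r\le k)\,\},\\
 \cE_0&=\{\,|s_r(\A)-\theta_r\sqrt{mn}|\le\Delta\ \ (r\le k),\quad
 s_{k+1}(\A)\le\Delta\,\}.
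\end{align*}
Let $\varphi(\theta)$ be the infimum of $\cI(M)$ over the kernels with
$\sigma_r(M)\ge\theta_r$ $(r\le k)$. Let $\varphi_0(\theta)$ be the infimum over
the kernels whose non-zero singular values are exactly
$\theta_1,\dots,\theta_k$. We call $\theta$ {\em attainable} if
$\varphi_0(\theta)<\infty$. We call it {\em regular} if $\varphi(\theta)<\infty$
and $\varphi(\tau\theta)-\varphi(\theta)=\cO(|\tau-1|)$ as $\tau\to1$.
\end{defn}

Regularity is a weak requirement. On each ray it holds at almost all points
where $\varphi$ is finite, and at all of them if $\alpha$ and $\beta$ are not
atoms of $\rho$, for instance if $\rho$ has a density
(Proposition~\ref{regular}).

Our main result, Theorem~\ref{main}, concerns an arbitrary bounded $\rho$ and a
regular $\theta$. It gives $N$ and $\gamma>0$, depending on $\rho$ and $\theta$
only, such that the matrix conditioned on $\cE$ can be written as
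$$
 \A=\BB+\W+\RRR,\qquad \EE\|\RRR\|_F^2\le mn\,\ell^{-2\gamma},
$$
where $\BB$ is a random $N$-block blown up matrix and, given $\BB$, the matrix
$\W$ is a Wigner-noise. So the model postulated in~\cite{BFK} is produced by the
conditioning, up to a small remainder.

Theorem~\ref{main0} concerns $\cE_0$, which describes the kind of spectrum found
in~\cite{BFK}. If $\rho$ has $q$ support points, $\theta$ is attainable, and
$\Delta=o(\sqrt{mn})$ is at least a suitable multiple of $\sqrt{m+n}$, then the
same decomposition holds with $\EE\|\RRR\|_F^2=o(mn)$ and
$N\le2^{\cO(q^2k^4)}$. In particular, all but an exponentially small fraction of
the 0-1 matrices with such a spectrum are close to a blown up matrix with
$2^{\cO(k^4)}$ blocks.

Chatterjee and Varadhan~\cite{CV} reduced the probability that a symmetric random
matrix has eigenvalues of order $n$ to the minimization of the entropy cost,
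without describing the minimizers. For the largest eigenvalue of a random graph,
Lubetzky and Zhao~\cite{LZ} determined when the minimizer is constant. Whether
minimizers have finitely many blocks has mostly been studied under constraints on
subgraph densities. Kenyon, Radin, Ren and Sadun~\cite{KRRS} proved it for edges
and stars. Two-block optimizers near the phase boundary of~\cite{LZ} are obtained
in~\cite{LIKNY}, and a result for almost all non-extremal values of analytically
independent subgraph densities is given in the preprint~\cite{ARW}. These works
do not treat singular values, rank conditions or general bounded entries.
Lu~\cite{Lu} shows that extremal eigenvalue tuples of graphons have some
realization with boundedly many parts. Here we must control all kernels whose
entropy cost is nearly minimal.

In~\cite{KRRS} the possible types of a vertex are the roots of an analytic
equation in one variable, and so they are finite in number. We follow this idea,
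but our row types solve $k$ equations in $k$ variables, and such a system might
have a curve of solutions. Two steps exclude this. First, rows and columns can be
reweighted independently, so Carath\'eodory's theorem replaces the columns by
boundedly many. Second, for finitely many columns we prove that all complex
solutions are isolated, by a maximum principle argument at infinity. The
rectangular setting matters: the variational statement behind
Theorem~\ref{main0} is false for symmetric kernels (Remark~\ref{symmetric}).

We use the following estimate from the Introduction of~\cite{BFK}.

\begin{lem}\label{noise}
There are $C_1,c_1>0$, depending only on $K$, such that every $m\times n$
Wigner-noise $\W$ with entries bounded by $2K$ satisfies
$$
 \PP\bigl(\|\W\|>C_1\sqrt{m+n}\,\bigr)\le e^{-c_1(m+n)} .
$$
In particular, $\EE\|\W\|=\cO(\sqrt{m+n})$.
\end{lem}

In Section~\ref{cost} the probabilities of $\cE$ and $\cE_0$ are bounded from
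below. Section~\ref{types} treats the equation for the row types, and in
Section~\ref{class} it is used to classify the rows and columns of nearly optimal
matrices. Section~\ref{categ} deals with finitely valued entries and prescribed
rank. The two theorems are proved in Section~\ref{struct}. Unless stated
otherwise, $C$ and $c$ denote positive constants that depend only on $\rho$ and
$\theta$ and may change from line to line.

\section{Entropy cost of protruding singular values}\label{cost}

If $\theta$ is regular, then, since $\varphi\ge0$, there is $L>0$ such that for
every $\delta\ge0$ and every kernel $M$
\begin{equation}\label{calm}
 \sigma_r(M)^2\ge(1-\delta)\theta_r^2\quad(r\le k)
 \qquad\Longrightarrow\qquad \cI(M)\ge\varphi(\theta)-L\delta .
\end{equation}

\begin{prop}\label{regular}
For every $\theta$, the vector $\tau\theta$ is regular for almost all $\tau>0$
with $\varphi(\tau\theta)<\infty$. If $\rho(\{\alpha\})=\rho(\{\beta\})=0$, then
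every $\theta$ with $\varphi(\theta)<\infty$ is regular.
\end{prop}

\begin{pf}
The function $\tau\mapsto\varphi(\tau\theta)$ is non-decreasing, so it is
differentiable almost everywhere on the interval where it is finite. This proves
the first statement.

In the second case $I(w)\to\infty$ at both endpoints. Consider a kernel with
$\cI(M)\le\varphi(\theta)+1$ and $\sigma_k(M)\ge\theta_k/2$. Let $\chi$ be the
indicator of $\{\alpha+2d\le M\le\beta-2d\}$. By Markov's inequality,
$\iint(1-\chi)\to0$ as $d\to0$, uniformly in $M$. Put $d'=d\theta_k/(2K)$ and
$Z_r(i,j)=d'\chi(i,j)v_r(j)$, so that $|Z_r|\le d$ by~(\ref{sup}). For a small
fixed $d$ and every unit vector $v$ in the span of $v_1,\dots,v_k$,
$$
 \sum_{r=1}^k\|Z_rv\|^2\ge d'^2\sum_{r=1}^k\Bigl(\iint\chi\,v_rv\Bigr)^2
 \ge d'^2/2 .
$$
Given $h\in[0,1]$, replace a fraction $h$ of each row $M(i,.)$ by the $2k$ rows
$M(i,.)\pm Z_r(i,.)$ in equal proportions. This adds $(h/k)\sum_rZ_r^*Z_r$ to
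$M^*M$. By the minimax principle each of $\sigma_1^2,\dots,\sigma_k^2$ grows by
at least $ch$. The cost grows by at most $h\max_{[\alpha+d,\beta-d]}I$. Hence
$\varphi(\tau'\theta)\le\varphi(\tau\theta)+C(\tau'-\tau)$ whenever
$\tau\le1\le\tau'$ are close to 1.
\qed
\end{pf}

We use Carath\'eodory's theorem in the following form, see~\cite{BT}. The mean of
an integrable function with values in $\R^d$ is a convex combination of at most
$d+1$ of its values, and these can be taken on any given set of full measure.

\begin{lem}\label{select}
Let $M$ be a kernel with $\cI(M)<\infty$ and $\sigma_k(M)>0$, and let
$g_1,\dots,g_d$ be integrable functions of the column. Then $\nu$ can be replaced
by a probability measure $\nu'$ on at most $d+k(k+1)/2+2$ columns so that
$\cI(M)$ and the integrals of $g_1,\dots,g_d$ are unchanged and none of
$\sigma_1,\dots,\sigma_k$ decreases. If $M$ has rank $k$, then $MM^*$ can be kept
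unchanged as well.
\end{lem}

\begin{pf}
Let $\zeta(j)\in\R^k$ have the coordinates $\int M(i,j)u_r(i)\,d\mu(i)$. Choose
$\nu'$ so as to preserve the integrals of $g_1,\dots,g_d$, of
$\int I(M(i,j))\,d\mu(i)$, and of $\zeta\zeta^T$. The last integral is the
compression of $MM^*$ to the span of $u_1,\dots,u_k$, and it equals
$\diag(\sigma_1^2,\dots,\sigma_k^2)$. The minimax principle gives the claim about
the singular values. If the rank is $k$, almost all columns lie in this span, and
then the compression determines $MM^*$.
\qed
\end{pf}

\begin{prop}\label{lower}
Let $\ell$ be large enough. If $\theta$ is regular, then
$$
 \PP(\cE)\ge\exp\{-mn(\varphi(\theta)+C\ell^{-1/2})\}.
$$
If $\theta$ is attainable and $\Delta\ge2C_1\sqrt{m+n}$, then the same holds for
$\cE_0$ and $\varphi_0$.
\end{prop}

\begin{pf}
In the first case take a kernel $M$ with
$\sigma_r(M)\ge(1+2C_1\theta_k^{-1}\ell^{-1/2})\theta_r$ for $r\le k$ and
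$\cI(M)\le\varphi(\theta)+C\ell^{-1/2}$. In the second take one whose non-zero
singular values are $\theta_1,\dots,\theta_k$, with
$\cI(M)\le\varphi_0(\theta)+\ell^{-1/2}$. Applying Lemma~\ref{select} to the
columns and then to the rows, we may assume that $M$ has at most
$b=k(k+1)/2+2$ rows and columns.

Round the row weights down to multiples of $1/m$ and give the leftover weight to
a row of least cost. Then do the same for the columns with $1/n$. The result can
be regarded as an $m\times n$ matrix $\widetilde M$. Neither the cost nor the
rank has increased. Since $M^*M$ is linear in the row weights and $MM^*$ in the
column weights, each $\sigma_r^2$ has changed by at most $4bK^2/\ell$.

Let $\cG$ be the event in question. We have
$\ell^{-1/2}\le\sqrt{(m+n)/(mn)}\le\sqrt2\,\ell^{-1/2}$. Therefore
Lemma~\ref{noise} and Weyl's perturbation theorem give
$\QQ_{\widetilde M}(\cG)\ge1-e^{-c_1(m+n)}$. Relative entropy does not increase
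when we pass to the partition into $\cG$ and its complement, so
$$
 \QQ_{\widetilde M}(\cG)\ln\frac1{\PP(\cG)}
 \le D(\QQ_{\widetilde M}\|\PP)+\ln2=mn\,\cI(\widetilde M)+\ln2 .
$$
This implies both statements.
\qed
\end{pf}

\section{Finiteness of the row types}\label{types}

The function $F(t)=\int e^{t\xi}\rho(d\xi)$ is entire, with $F(0)=1$ and
$|F(t)|\le e^{K|t|}$. Thus $\Lambda'=F'/F$ is meromorphic in $\CC$. For
$\y_1,\dots,\y_b\in\R^k$ and $\nu_1,\dots,\nu_b\ge0$ put
\begin{equation}\label{Phi}
 \Phi(\x)=\x-\sum_{j=1}^b\nu_j\,\Lambda'(\ip{\x}{\y_j})\,\y_j .
\end{equation}
This map is holomorphic on the set $U\supset\R^k$ of those $\x\in\CC^k$ for which
all $F(\ip{\x}{\y_j})$ are non-zero. In Section~\ref{class} its real zeros will
be the possible row types. Constants in the next proof may depend on the $\y_j$
and the $\nu_j$.

\begin{prop}\label{isolated}
Every zero of $\Phi$ in $U$ is isolated.
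\end{prop}

\begin{pf}
Suppose not. Multiplying $\Phi$ by $\prod_jF(\ip{\x}{\y_j})$ gives an entire map.
Its zero set has an irreducible component $Z$ of positive dimension that meets
$U$. The set $Z$ is closed in $\CC^k$, and $Z\cap U$ is dense in it. Through each
point of $Z$ there passes a non-constant holomorphic disc contained in $Z$.
Therefore a smooth real function whose Levi form (complex Hessian) is positive
definite at a point of $Z$ cannot have a local maximum on $Z$ at that point. We
contradict this for a rescaled copy of $Z$.

{\em Rescaling.} Let $Y=1+\max_j|\y_j|$ and let $T\to\infty$. By Jensen's formula
$F$ has $\cO(T)$ zeros $a$ with $|a|\le2YT$, counted with multiplicity. By
Landau's lemma \cite[\S3.9, Lemma~$\alpha$]{Ti},
$$
 \Lambda'(t)=\sum_{|a|\le2YT}\frac1{t-a}+\cO(1)\qquad(|t|\le YT).
$$
Put $\eps=T^{-2/3}$ and let $E_T$ be the union of the closed discs of radius
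$\eps$ about the points $a/T$. Then
\begin{equation}\label{small}
 T^{-1}|\Lambda'(Tt)|=\cO(T^{-1/3})\qquad(|t|\le Y,\ t\notin E_T).
\end{equation}
The smooth function
$$
 h_T(t)=\eps^2\sum_{|a|\le2YT}\ln\bigl(\eps^2+|t-a/T|^2\bigr)
$$
is $\cO(T^{-1/3}\ln T)$ on $|t|\le Y$. Moreover
$\partial\bar\partial h_T=\sum_a\eps^4(\eps^2+|t-a/T|^2)^{-2}$ is non-negative
everywhere and at least $1/4$ on $E_T$.

Let $Z_T=\{\x:\,T\x\in Z,\ |\x|\le1\}$. For $J\subset\{1,\dots,b\}$ let $S_J$ be
the complex span of the $\y_j$ with $j\in J$, and put
$J_T(\x)=\{j:\ip{\x}{\y_j}\in E_T\}$. Dividing the equation $\Phi(T\x)=0$ by $T$
and using~(\ref{small}), we obtain
\begin{equation}\label{flat}
 \dist(\x,S_{J_T(\x)})=\cO(T^{-1/3})\qquad(\x\in Z_T,\ |\x|<1).
\end{equation}
At first this holds when $T\x\in U$. It extends to the other points by density,
because $J_T(\x')\subset J_T(\x)$ for $\x'$ near $\x$.

{\em The limit set.} Along a sequence of values of $T$, the sets $Z_T$ converge
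in the Hausdorff metric to a compact set $Z_\infty$ containing the origin. Among
its points in the open unit ball choose $\p$ for which the family
${\cal J}=\{J:\p\in S_J\}$ has the fewest members. By~(\ref{flat}) this family is
non-empty. Let $S=\bigcap_{J\in{\cal J}}S_J$.

Take a closed ball $H$ of radius $\delta$ about $\p$ that lies in the open unit
ball and meets no $S_J$ with $J\notin{\cal J}$. By the choice of $\p$, a point of
$Z_\infty\cap H$ must belong to every $S_J$ with $J\in{\cal J}$. Thus
\begin{equation}\label{inS}
 Z_\infty\cap H\subset S .
\end{equation}
Also, by~(\ref{flat}), $J_T(\x)\in{\cal J}$ for all $\x\in Z_T\cap H$ when $T$ is
large.

{\em The contradiction.} Let $\Pi$ and $\Pi^\perp$ be the orthogonal projections
onto $S$ and its orthogonal complement. At a point $\x\in Z_T\cap H$ the Levi
form of $\sum_jh_T(\ip{\x}{\y_j})$ in a direction $\z$ is at least
$$
 \frac14\sum_{j\in J_T(\x)}|\ip{\z}{\y_j}|^2\ge c\,|\Pi\z|^2 .
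$$
Indeed, these $\y_j$ are real, their span contains $S$, and there are only
finitely many sets $J$. With this value of $c$, the function
$$
 \psi_T(\x)=\frac2c\sum_{j=1}^bh_T(\ip{\x}{\y_j})
 +|\Pi^\perp(\x-\p)|^2-|\Pi(\x-\p)|^2
$$
has Levi form at least $|\z|^2$ at every point of $Z_T\cap H$.

The first term of $\psi_T$ tends to zero uniformly. So $\psi_T\to0$ at points of
$Z_T$ that tend to $\p$, while by~(\ref{inS}) we have $\psi_T\le-\delta^2/2$ on
$Z_T\cap\partial H$ for large $T$. Hence the maximum of $\psi_T$ on $Z_T\cap H$
is attained in the interior of $H$, which is impossible.
\qed
\end{pf}

Because the complex zeros are isolated, we get an estimate that is uniform in the
parameters.

\begin{cor}\label{loj}
Given $\rho$, $k$, $b$ and $R$, there are $N$, $C$ and $0<\kappa\le1$ with the
following property. For all $\nu_j\in[0,1]$ and $\y_j\in\R^k$ with $|\y_j|\le R$
there is a set $X\subset\R^k$ of at most $N$ points such that
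$$
 \dist(\x,X)\le C\,|\Phi(\x)|^\kappa\qquad(\x\in\R^k,\ |\x|\le KR).
$$
\end{cor}

\begin{pf}
Collect the $\nu_j$ and $\y_j$ into a parameter $\omega$. By compactness it is
enough to find such sets and constants for $(\omega,\x)$ in a product
neighbourhood of a given real point $(\omega_0,\x_0)$. The sets belonging to a
finite cover can then be united. If $\Phi(\omega_0,\x_0)\ne0$, take $X=\{\x_0\}$.

Otherwise $\x_0$ is an isolated complex zero of $\Phi(\omega_0,.)$. By the
Weierstrass finiteness theorem~\cite{GR}, the ring of holomorphic germs at
$(\omega_0,\x_0)$, modulo the ideal generated by the components of $\Phi$, is
then a finitely generated module over the germs at $\omega_0$. Hence for each
coordinate $x_r$ of $\x$ this ideal contains a monic polynomial
$P_r(\omega,x_r)$ in $x_r$, of some degree $d_r\ge1$, with coefficients
holomorphic in $\omega$. Near $(\omega_0,\x_0)$ we have $|P_r|\le C|\Phi|$, so
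$x_r$ is within $(C|\Phi|)^{1/d_r}$ of a root of $P_r(\omega,.)$. Let $X$ consist
of the vectors whose $r$th coordinate is the real part of such a root, for each
$r$.
\qed
\end{pf}

\section{Classification of nearly optimal matrices}\label{class}

In this section $\theta$ is regular and $0<\eta\le1/2$. A weighted matrix $M$ is
called {\em $\eta$-optimal} if
$$
 \sigma_r(M)^2\ge(1-\eta)\theta_r^2\quad(r\le k)\qquad\text{and}\qquad
 \cI(M)\le\varphi(\theta)+\eta .
$$
First we attach $k$-dimensional representatives to its rows and columns.

\begin{lem}\label{repr}
There are $R$ and $C$, depending only on $\rho$ and $\theta$, such that for every
$\eta$-optimal weighted matrix $M$ there are $\y_j\in\R^k$ with $|\y_j|\le R$ and
$$
 \sum_{i,j}\mu_i\nu_j\bigl(M_{ij}-\Lambda'(\ip{\x_i}{\y_j})\bigr)^2\le C\eta,
 \qquad\text{where}\quad \x_i=\sum_j\nu_jM_{ij}\y_j .
$$
\end{lem}

\begin{pf}
Let $\vv_j=(v_1(j),\dots,v_k(j))^T$. For a row $\w=(w_j)$ with entries in
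$[\alpha,\beta]$ put
$$
 f(\w)=\sum_j\nu_jI(w_j),\qquad \z(\w)=\sum_j\nu_jw_j\vv_j .
$$
For the rows $M_i$ of $M$ we have
$G:=\sum_i\mu_i\z(M_i)\z(M_i)^T=\diag(\sigma_1^2,\dots,\sigma_k^2)$.

Let $\pi$ be any finitely supported distribution on rows with $f<\infty$, and
$G_\pi=\int\z\z^Td\pi$. Let $d$ be the positive part of the largest eigenvalue of
$G-G_\pi$. The weighted matrix with row distribution $\pi$ has
$\sigma_r^2\ge\sigma_r(M)^2-d$ for $r\le k$. So by~(\ref{calm}),
$$
 \int f\,d\pi+L\theta_k^{-2}d\ge\varphi(\theta)-L\eta .
$$
Here $L\theta_k^{-2}d$ is the maximum of $\tr\Gamma(G-G_\pi)$ over the compact
convex set of positive semidefinite matrices $\Gamma$ with
$\tr\Gamma\le L\theta_k^{-2}$. By the minimax theorem, one such $\Gamma$ serves
for all $\pi$. Taking point masses, we see that
$g(\w):=f(\w)-\z(\w)^T\Gamma\z(\w)$ satisfies
$$
 \inf g\ge\varphi(\theta)-L\eta-\tr\Gamma G .
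$$
On the other hand, $\sum_i\mu_ig(M_i)=\cI(M)-\tr\Gamma G$. Therefore
\begin{equation}\label{excess}
 \sum_i\mu_i\bigl(g(M_i)-\inf g\bigr)\le(L+1)\eta .
\end{equation}

Put $\y_j=(2\Gamma)^{1/2}\vv_j$. These vectors are bounded by~(\ref{sup}). With
$\x(\w)=\sum_j\nu_jw_j\y_j$ we have $g(\w)=f(\w)-|\x(\w)|^2/2$. Given $\w$, write
$\x=\x(\w)$, $t_j=\ip{\x}{\y_j}$, $w'_j=\Lambda'(t_j)$ and $\x'=\x(\w')$.
Inequality~(\ref{strong}) and its case of equality give
\begin{align*}
 g(\w)&\ge\tfrac12|\x|^2-\sum_j\nu_j\Lambda(t_j)
        +\frac1{2K^2}\sum_j\nu_j(w_j-w'_j)^2,\\
 g(\w')&=\ip{\x}{\x'}-\tfrac12|\x'|^2-\sum_j\nu_j\Lambda(t_j)
        \le\tfrac12|\x|^2-\sum_j\nu_j\Lambda(t_j).
\end{align*}
Thus $\sum_j\nu_j(w_j-w'_j)^2\le2K^2(g(\w)-\inf g)$. Apply this to the rows of
$M$ and use~(\ref{excess}).
\qed
\end{pf}

\begin{prop}\label{stable}
There are $N$, $C$ and $0<\kappa\le1$, depending only on $\rho$ and the regular
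vector $\theta$, such that every $\eta$-optimal matrix $M$ satisfies
$\|M-B\|_2^2\le C\eta^\kappa$ for an $N$-block blown up matrix $B$ formed by block
averages of $M$.
\end{prop}

\begin{pf}
Take $\x_i,\y_j$ from Lemma~\ref{repr}. Apply Lemma~\ref{select}, where the
functions to be preserved are the entries of $\y_j\y_j^T$ and the error
$\sum_i\mu_i(M_{ij}-\Lambda'(\ip{\x_i}{\y_j}))^2$. We get weights $\nu'$ on at
most $b=k(k+1)+3$ columns. With these weights $M$ is still $\eta$-optimal, so
Lemma~\ref{repr} gives new representatives $\x'_i,\y'_j$ for it.

Let $\Phi$ be the map~(\ref{Phi}) formed with $\nu'_j$ and $\y'_j$. Then
$|\x'_i|\le KR$ and
$$
 \Phi(\x'_i)=\sum_j\nu'_j\bigl(M_{ij}-\Lambda'(\ip{\x'_i}{\y'_j})\bigr)\y'_j,
 \qquad\text{so}\qquad\sum_i\mu_i|\Phi(\x'_i)|^2\le C\eta .
$$
Let $\hat\x_i$ be a point nearest to $\x'_i$ in the set $X$ of
Corollary~\ref{loj}. The $\hat\x_i$ are bounded, and Jensen's inequality gives
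$\sum_i\mu_i|\x'_i-\hat\x_i|^2\le C\eta^\kappa$. Classify the rows according to
$\hat\x_i$. There are at most $N$ classes.

It remains to see that this classification, made on $b$ columns, is good for all
columns. In $L^2(\mu\times\nu')$ both $\Lambda'(\ip{\x_i}{\y_j})$ and
$\Lambda'(\ip{\hat\x_i}{\y'_j})$ have squared distance at most $C\eta^\kappa$
from $M$. As $\Lambda''$ is bounded away from zero on bounded intervals,
$$
 \sum_{i,j}\mu_i\nu'_j\bigl(\ip{\x_i}{\y_j}-\ip{\hat\x_i}{\y'_j}\bigr)^2
 \le C\eta^\kappa .
$$
Let $\bar\x_i$ be the average of the original representatives over the class of
$i$. Among the matrices whose rows agree within each class,
$\ip{\bar\x_i}{\y_j}$ is the closest to $\ip{\x_i}{\y_j}$. Hence
$$
 \sum_{i,j}\mu_i\nu'_j\ip{\x_i-\bar\x_i}{\y_j}^2\le C\eta^\kappa .
$$
The left-hand side depends on $\nu'$ only through $\sum_j\nu'_j\y_j\y_j^T$, so
$\nu'$ can be replaced by $\nu$. Consequently $M$ has squared distance at most
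$C\eta^\kappa$ in $L^2(\mu\times\nu)$ from the matrix
$\Lambda'(\ip{\bar\x_i}{\y_j})$, whose rows agree within each class.

Thus $\|M-PM\|_2^2\le C\eta^\kappa$, where $P$ averages over the row classes. The
same argument for the transpose gives an averaging $P'$ over at most $N$ column
classes with $\|M-MP'\|_2^2\le C\eta^\kappa$. Take $B=PMP'$ and note that
$M-B=(M-PM)+P(M-MP')$.
\qed
\end{pf}

\section{Results for categorical matrices}\label{categ}

In this section $\rho$ is supported on $q$ points $c_1,\dots,c_q$, so $I$ is
continuous on $[\alpha,\beta]$. We now prescribe the whole spectrum. The rows are
then confined to a subspace and the multiplier need not be semidefinite, so
Proposition~\ref{isolated} does not apply. We use two classical results instead.

\begin{lem}[Ax~\cite{Ax}]\label{ax}
If $\zeta_1,\dots,\zeta_d\in\CC[[s]]$, $d\ge1$, have no constant term and are
linearly independent over the rationals, then the field
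$\CC(\zeta_1,\dots,\zeta_d,e^{\zeta_1},\dots,e^{\zeta_d})$ has transcendence
degree at least $d+1$ over $\CC$.
\end{lem}

\begin{lem}[Khovanskii~\cite{Kh}, see also~\cite{GV}]\label{khov}
Consider a system of real polynomial equations of degree at most $D$ in
$t\in\R^b$ and in $r$ exponentials of real linear forms of $t$. Its solution set
has at most $2^{r^2}(2bD)^{\cO(b+r)}$ connected components, with an absolute
implied constant.
\end{lem}

The use of Ax's theorem to exclude curves of critical points comes up in recent
work on the modes of Gaussian mixtures, by Wang (see the account in~\cite{Ok}),
Am\'endola and Rodriguez~\cite{AR}, and Okuno~\cite{Ok}. The version we need
allows affine constraints and an arbitrary quadratic term.

\begin{prop}\label{critical}
Let $\nu_1,\dots,\nu_b>0$, let $V\subset\R^b$ be an affine subspace, and let $p$
be a polynomial of degree at most 2 on $V$. Then $\sum_j\nu_jI(w_j)-p(w)$ has at
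most $2^{\cO(q^2b^2)}$ critical points on $V\cap(\alpha,\beta)^b$, with an
absolute implied constant.
\end{prop}

\begin{pf}
Write $\ip{t}{w}_\nu=\sum_j\nu_jt_jw_j$ and $w_j=\Lambda'(t_j)$. The critical
points are given by
\begin{equation}\label{crit}
 w\in V,\qquad \ip{t}{\xi}_\nu=\partial_\xi p(w)\quad
 \text{for all $\xi$ parallel to $V$}.
\end{equation}
After the positive denominators $F(t_j)$ are cleared, these are equations of
degree at most $b+1$ in $t$ and in the $qb$ exponentials $e^{c_it_j}$. By
Lemma~\ref{khov} it is enough to show that each solution is isolated.

Otherwise, by the curve selection lemma, there is a non-constant analytic arc
$t(s)$ of solutions. Put $\tilde t(s)=t(s)-t(0)$ and $\tilde w(s)=w(s)-w(0)$.
By~(\ref{crit}), $\ip{\tilde t(s)}{\tilde w(s')}_\nu$ is the Hessian of $p$
evaluated at $\tilde w(s)$ and $\tilde w(s')$. The Hessian is symmetric, so
\begin{equation}\label{recip}
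 \ip{\tilde t(s)}{\tilde w(s')}_\nu=\ip{\tilde t(s')}{\tilde w(s)}_\nu .
\end{equation}

Let $T\subset\R^b$ be the span of the vectors $\tilde t(s)$, with a basis
$\tilde t(s_1),\dots,\tilde t(s_h)$. Let $\zeta_1,\dots,\zeta_d$ be a basis of the
free abelian group generated by the functions $c_i\tilde t_j(s)$; here $d\ge1$.
There is a linear map $\lambda:T\to\R^d$ with $\zeta(s)=\lambda(\tilde t(s))$.
Each linear form $\tau\mapsto c_i\tau_j$ on $T$ is an integer combination of the
coordinates of $\lambda$, because this holds on the spanning vectors
$\tilde t(s)$. Hence there is a rational map $\Omega$ of $E\in\R^d$, regular at
$\mathbf1=(1,\dots,1)$, such that, coordinatewise,
$$
 \Omega(e^{\lambda(\tau)})=\Lambda'(t(0)+\tau)-w(0)\qquad(\tau\in T).
$$
Consider the $h$ rational functions
$$
 G_a(\tau,E)=\ip{\tilde t(s_a)}{\Omega(E)}_\nu-\ip{\tau}{\tilde w(s_a)}_\nu
 \qquad(a=1,\dots,h)
$$
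on the space $T\times\R^d$ of dimension $h+d$. By~(\ref{recip}) they vanish on
the arc $(\tilde t(s),e^{\zeta(s)})$. For $\tau'\in T$, the derivative of $G_a$
at $(0,\mathbf1)$ in the direction $(0,\lambda(\tau'))$ is
$$
 \sum_j\nu_j\Lambda''(t_j(0))\,\tilde t_j(s_a)\,\tau'_j .
$$
This pairing is positive definite on $T$, so the differentials of
$G_1,\dots,G_h$ at $(0,\mathbf1)$ are linearly independent. Near $s=0$ the arc
therefore lies in an algebraic variety of dimension $d$. Thus
$\CC(\zeta,e^\zeta)$ has transcendence degree at most $d$, contrary to
Lemma~\ref{ax}.
\qed
\end{pf}

\begin{prop}\label{step}
There is $N_0=N_0(k,q)\le2^{\cO(q^2k^4)}$ with the following property. If a
kernel $M$ has the non-zero singular values $\theta_1,\dots,\theta_k$ and
$\cI(M)=\varphi_0(\theta)$, then, up to null sets, $M$ has at most $N_0$ distinct
rows and at most $N_0$ distinct columns.
\end{prop}

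\begin{pf}
By Lemma~\ref{select}, choose weights $\nu_j>0$ on $b\le k(k+1)/2+2$ columns
without changing $MM^*$ or the cost. These columns span the range of $M$, so a
row is determined by its entries $w\in[\alpha,\beta]^b$ in them. We bound the size
of the support of the distribution $\pi$ of $w$.

Put $f(w)=\sum_j\nu_jI(w_j)$. The singular values depend on $\pi$ only through
$\int ww^Td\pi$. So $\pi$ minimizes $\int f\,d\pi$ among the distributions on the
cube with the same moments of order at most 2.

The cube is the disjoint union of $3^b$ relatively open faces. Fix one of
positive measure, and let $\pi'$ be $\pi$ conditioned on it. Let $V$ be the
smallest affine subspace carrying $\pi'$, and let $O$ be its intersection with the
face. Then $O$ is open in $V$, and $\pi'$ has the same minimum property on $O$.
We may assume $\dim V\ge1$.

Let $\chi(w)$ be the vector of monomials of degrees 1 and 2 in affine coordinates
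of $V$. The point $(\int\chi\,d\pi',\int f\,d\pi')$ belongs to the convex hull of
$$
 \{(\chi(w),f(w)+h):\ w\in O,\ h\ge0\},
$$
and by minimality it is not an interior point. A supporting hyperplane gives a
number $\lambda\ge0$ and a polynomial $p$ of degree at most 2 on $V$, not both
zero, such that $\lambda f-p\ge0$ on $O$, with equality $\pi'$-almost everywhere.

If $\lambda=0$, the affine map $\nabla p$ vanishes $\pi'$-almost everywhere, hence
on all of $V$ by the choice of $V$. Then $p=0$, a contradiction. So $\lambda>0$,
and $\pi'$ is carried by the critical points of $f-p/\lambda$ on $O$.
Proposition~\ref{critical}, applied to the coordinates that vary on the face,
bounds their number. Altogether there are at most $3^b2^{\cO(q^2b^2)}$ distinct
rows. The columns are treated by transposition.
\qed
\end{pf}

\begin{cor}\label{stable0}
Let $\theta$ be attainable. Let $M^{(h)}$ be a sequence of matrices with entries
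in $[\alpha,\beta]$ such that $\sigma_r(M^{(h)})\to\theta_r$ for $r\le k$,
$\sigma_{k+1}(M^{(h)})\to0$, and $\limsup\cI(M^{(h)})\le\varphi_0(\theta)$. Then
$\cI(M^{(h)})\to\varphi_0(\theta)$, and $\|M^{(h)}-B^{(h)}\|_2\to0$ for some
$N_0$-block blown up matrices $B^{(h)}$ with entries in $[\alpha,\beta]$.
\end{cor}

\begin{pf}
It suffices to prove this along a subsequence of any given subsequence. Let
$u^{(h)}(i)\in\R^k$ consist of the values of the first $k$ left singular vectors
at row $i$. These vectors are bounded by~(\ref{sup}), so we may assume that their
distributions converge. By Skorokhod's representation there are uniformly
distributed row indices $i_h$ on one probability space such that
$u^{(h)}(i_h)$ converges in $L^2$ to some $u$. Do the same for the columns on a
second space, and regard $M^{(h)}(i_h,j_h)$ as a kernel on the product.

These kernels converge in operator norm to $M=\sum_r\theta_ru_rv_r$, where the
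$u_r$ and the $v_r$ are orthonormal. Being bounded, they also converge weakly in
$L^2$. So $M$ takes values in $[\alpha,\beta]$. Weak lower semicontinuity of the
convex functional $\cI$ gives
$$
 \varphi_0(\theta)\le\cI(M)\le\liminf\cI(M^{(h)})\le\limsup\cI(M^{(h)})
 \le\varphi_0(\theta).
$$
The function $I(w)-w^2/(2K^2)$ is also convex. Lower semicontinuity of its
integral now yields $\limsup\|M^{(h)}\|_2\le\|M\|_2$, so the convergence is
strong in $L^2$.

By Proposition~\ref{step}, $M$ has at most $N_0\times N_0$ blocks. For each row
$i$ of $M^{(h)}$ pick a random point of the first space conditioned on $i_h=i$.
Independently, do the same for the columns. The values of $M$ at these points
form an $N_0$-block blown up matrix, whose expected squared distance from
$M^{(h)}$ is $\|M^{(h)}-M\|_2^2$. Take a realization whose squared distance is at
most this.
\qed
\end{pf}

\begin{rem}\label{symmetric}
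Let $\rho$ be uniform on $\{-1,1\}$, so that
$I(w)=\sum_{r\ge1}w^{2r}/(2r(2r-1))$.

(a) The bound in Proposition~\ref{step} must be at least exponential in $k$. Let
$|\theta|\le1$, let the rows $i$ be uniform on $\{-1,1\}^k$, and give column
$j\le k$ the weight $\theta_j^2/|\theta|^2$. The kernel $M(i,j)=|\theta|\,i_j$ has
singular values $\theta_1,\dots,\theta_k$ and $2^k$ distinct rows. It is a
minimizer, because $I$ is convex in $w^2$ and $M^2$ is constant.

(b) Proposition~\ref{step} fails for symmetric kernels. Those with non-zero
eigenvalues $\lambda,\lambda$, where $0<\lambda<1/2$, have the form
$\ip{\x}{\x'}$, where $\x=\varrho(\cos\vartheta,\sin\vartheta)^T$ and
$\EE\,\x\x^T=\diag(\lambda,\lambda)$. Write
$\cos^{2r}t=\sum_{|h|\le r}a_{rh}e^{2\mathrm{i}ht}$ with $a_{rh}>0$. For
independent copies $\x,\x'$,
$$
 \EE\ip{\x}{\x'}^{2r}
 =\sum_ha_{rh}\bigl|\EE\,\varrho^{2r}e^{2\mathrm{i}h\vartheta}\bigr|^2
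 \ge a_{r0}(2\lambda)^{2r}.
$$
Equality holds for all $r$ exactly when $\varrho^2=2\lambda$ and $\vartheta$ is
uniform modulo $\pi$. So the minimizers are the kernels
$2\lambda\cos(\vartheta-\vartheta')$ with such $\vartheta$, and none of them has
finitely many blocks.
\end{rem}

\section{Recognizing the structure}\label{struct}

We return to an arbitrary bounded $\rho$. The next proposition writes the
conditioned law as a mixture of laws that can be compared with product laws. The
method is familiar from the theory of large deviations. The entropy identity in
the proof goes back to Csisz\'ar~\cite{Cs}, and for coverings and mixtures of this
kind see~\cite{El,Au,CD}.

\begin{prop}\label{mixture}
Let $\ell$ be large in terms of $k$ and $K$, and let $\ell^{-1/2}\le\eta\le1$. Let
$\cG$ be a Borel set of matrices with entries in $[\alpha,\beta]$ such that
$\PP(\cG)\ge e^{-mnH}$. Then there are finitely many disjoint sets
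$\cG_a\subset\cG$ of total conditional probability at least $1-e^{-\eta mn}$ with
the following properties. If $\PP_a=\PP(\,.\,|\,\cG_a)$, $M_a$ is the mean of
$\PP_a$, and $A_0\in\cG_a$, then
\begin{description}
\item[(a)] $\frac1{mn}D(\PP_a\|\QQ_{M_a})+\cI(M_a)\le H+2\eta$;
\item[(b)] $\sigma_r(M_a)\ge\sigma_r(A_0)-C\eta$ for $r\le k$;
\item[(c)] if $\sigma_{k+1}\le\eta$ on $\cG$, then
 $\|M_a-A_0\|\le C\eta\sqrt{mn}$.
\end{description}
\end{prop}

\begin{pf}
For a matrix $A$ let $U$ and $V$ contain its first $k$ left and right singular
vectors, of Euclidean length 1, and let $\Sigma=\diag(\sigma_1,\dots,\sigma_k)$.
By the volume bound for coverings, $\cG$ can be partitioned into at most
$(C/\eta)^{k(m+n+1)}\le e^{\eta mn}$ Borel cells, on each of which suitable
choices of $U$, $V$ and $\Sigma$ vary by at most $\eta$ in spectral norm. Keep the
cells of probability at least $e^{-mn(H+2\eta)}$. The others have total
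conditional probability at most $e^{-\eta mn}$.

The function $\ln(d\QQ_{M_a}/d\PP)$ is $\PP_a$-almost surely an affine function
of the entries. This is also true if some entry of $M_a$ is $\alpha$ or $\beta$,
since then the corresponding entry of $\A$ is constant under $\PP_a$ and equal to
an atom of $\rho$. As $\PP_a$ has mean $M_a$, we get
$$
 \ln\frac1{\PP(\cG_a)}=D(\PP_a\|\PP)=D(\PP_a\|\QQ_{M_a})+mn\,\cI(M_a),
$$
which proves (a).

Let $U_0,V_0,\Sigma_0$ belong to $A_0$. Every $A\in\cG_a$ satisfies
$$
 \bigl\|U_0^TAV_0/\sqrt{mn}-\Sigma_0\bigr\|\le(2K+1)\eta ,
$$
and by convexity so does $M_a$. This gives (b). In case (c) every $A\in\cG_a$
satisfies $\|A/\sqrt{mn}-U\Sigma V^T\|\le\eta$, hence
$\|A-A_0\|\le C\eta\sqrt{mn}$, and this passes to the mean.
\qed
\end{pf}

\begin{lem}\label{couple}
Let $\PP'$ be a law of $m\times n$ matrices with entries in $[\alpha,\beta]$, and
let $M$ and $B$ be matrices of finite entropy cost. There is a coupling of
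$\A\sim\PP'$ and $\A''\sim\QQ_B$ such that
$$
 \frac{\EE\|\A-\A''\|_F^2}{mn}\le
 4K^2\Bigl(\frac{D(\PP'\|\QQ_M)}{2mn}\Bigr)^{1/2}+2K\|M-B\|_2 .
$$
\end{lem}

\begin{pf}
Since $\QQ_M$ is a product measure, Marton's inequality~\cite{Ma} couples $\A$
with $\A'\sim\QQ_M$ so that the expected number of differing entries is at most
$(mn\,D(\PP'\|\QQ_M)/2)^{1/2}$. The distributions $\rho_w$ increase stochastically
with $w$. So the entrywise monotone coupling of $\A'$ with $\A''\sim\QQ_B$ has
$\EE|a'_{ij}-a''_{ij}|=|M_{ij}-B_{ij}|$. Join the two couplings and use that any
two entries differ by at most $2K$.
\qed
\end{pf}

As in~\cite{BFK}, let $\Y$ and $\X$ contain the first $k$ unit left and right
singular vectors of $\A$ in their columns. The $N$-variance $S_N^2(\Y)$ is the
least sum of squared distances of the rows of $\Y$ from their class centers, over
all partitions into at most $N$ classes. The same definition applies to $\X$.

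\begin{thm}\label{main}
Let $\rho$ be a non-degenerate bounded distribution and let $\theta$ be regular.
There are $N$ and $\gamma>0$, depending only on $\rho$ and $\theta$, such that the
following hold for $\A$ conditioned on $\cE$, whenever $\ell=\min\{m,n\}$ is large
enough.
\begin{description}
\item[(i)] On a suitable probability space $\A=\BB+\W+\RRR$, where $\BB$ is a
random $N$-block blown up matrix, the conditional law of $\BB+\W$ given $\BB$ is
$\QQ_{\BB}$, and
$$
 \EE\|\RRR\|_F^2\le mn\,\ell^{-2\gamma}.
$$
In particular, given $\BB$, the matrix $\W$ is a Wigner-noise.
\item[(ii)] With probability at least $1-\exp(-mn/\sqrt\ell)$ there is an
$N$-block blown up matrix $B$ with $\|\A-B\|\le\sqrt{mn}\,\ell^{-\gamma}$, and
$$
 S_N^2(\Y)\le k\theta_k^{-2}\ell^{-2\gamma},\qquad
 S_N^2(\X)\le k\theta_k^{-2}\ell^{-2\gamma}.
$$
\end{description}
\end{thm}

\begin{pf}
Take $N$ and $\kappa$ from Proposition~\ref{stable}, and put $\gamma=\kappa/9$ and
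$\eta=\ell^{-1/2}$. Let $\cG\subset\cE$ be any Borel set with
$\PP(\cG)\ge e^{-\eta mn}\PP(\cE)$. By Proposition~\ref{lower} we can apply
Proposition~\ref{mixture} with $H=\varphi(\theta)+C\eta$.

By (a) and (b), every $M_a$ is $C\eta$-optimal. By (b) and~(\ref{calm}) we have
$\cI(M_a)\ge\varphi(\theta)-C\eta$, and then (a) gives
$D(\PP_a\|\QQ_{M_a})\le C\eta\,mn$. Proposition~\ref{stable} provides $N$-block
blown up matrices $B_a$ with $\|M_a-B_a\|_2\le C\eta^{\kappa/2}$. Their cost is
finite because $I$ is convex.

Choose a cell with its conditional probability given $\cG$. On $\cG_a$ put
$\BB=B_a$, take $(\A,\A'')$ from Lemma~\ref{couple}, and set $\W=\A''-\BB$ and
$\RRR=\A-\A''$. On the discarded part of $\cG$ let all entries of $\BB$ be the
mean of $\rho$, and let $\A''\sim\PP$ be independent of $\A$. Then $\A$ has the
law $\PP(\,.\,|\,\cG)$, the law of $\BB+\W$ given $\BB$ is $\QQ_{\BB}$, and
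$$
 \frac{\EE\|\RRR\|_F^2}{mn}\le C\eta^{1/2}+C\eta^{\kappa/2}+4K^2e^{-\eta mn}
 \le C\ell^{-\kappa/4}.
$$
For $\cG=\cE$ this is (i).

For every admissible $\cG$, Lemma~\ref{noise} now gives
$$
 \EE\|\A-\BB\|\le C\sqrt{m+n}+C\sqrt{mn}\,\ell^{-\kappa/8}
 <\sqrt{mn}\,\ell^{-\gamma}
$$
when $\ell$ is large. So $\cG$ contains a matrix within
$\sqrt{mn}\,\ell^{-\gamma}$ of an $N$-block blown up matrix. Hence the set of
matrices in $\cE$ that have no such approximation is not admissible. That is, its
conditional probability is below $e^{-\eta mn}$.

Finally, let $\|\A-B\|\le\sqrt{mn}\,\ell^{-\gamma}$ and $\A\x=s_r\y$, with unit
singular vectors $\x,\y$ and $r\le k$. The vector $B\x/s_r$ is constant on the row
classes of $B$, and its distance from $\y$ is at most $\ell^{-\gamma}/\theta_k$.
Summing the squares over $r$ bounds $S_N^2(\Y)$. The bound for $S_N^2(\X)$ follows
by transposition.
\qed
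\end{pf}

The exceptional probabilities in (ii) are summable over $m$ and $n$, so (ii) holds
almost surely in the sense of~\cite{BFK}.

\begin{thm}\label{main0}
Let $\rho$ be supported on $q\ge2$ points, let $\theta$ be attainable, and let
$2C_1\sqrt{m+n}\le\Delta=o(\sqrt{mn})$ as $\ell\to\infty$. With
$N_0(k,q)\le2^{\cO(q^2k^4)}$ the following hold for $\A$ conditioned on $\cE_0$.
\begin{description}
\item[(i)] On a suitable probability space $\A=\BB+\W+\RRR$, where $\BB$ is a
random $N_0$-block blown up matrix, the conditional law of $\BB+\W$ given $\BB$ is
$\QQ_{\BB}$, and $\EE\|\RRR\|_F^2=o(mn)$.
\item[(ii)] For every $\eps>0$ there is $c_\eps>0$ such that, for large $\ell$,
with probability at least $1-e^{-c_\eps mn}$ there is an $N_0$-block blown up
matrix $B$ with $\|\A-B\|\le\eps\sqrt{mn}$.
\end{description}
\end{thm}

\begin{pf}
Consider any sequence of sizes with $\ell\to\infty$, and Borel sets
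$\cG\subset\cE_0$ with $\PP(\cG)\ge e^{-o(mn)}\PP(\cE_0)$. By
Proposition~\ref{lower}, Proposition~\ref{mixture} applies with
$H=\varphi_0(\theta)+o(1)$ and $\eta=\max\{\ell^{-1/2},\Delta/\sqrt{mn}\}$. By (a)
and (c), every choice of one cell for each size gives a sequence $M_a$ that
satisfies the hypotheses of Corollary~\ref{stable0}. Therefore, uniformly in $a$,
$$
 \cI(M_a)\to\varphi_0(\theta),\qquad D(\PP_a\|\QQ_{M_a})=o(mn),\qquad
 \|M_a-B_a\|_2\to0
$$
for suitable $N_0$-block blown up matrices $B_a$. The construction of the previous
proof now gives $\EE\|\RRR\|_F^2=o(mn)$ and $\EE\|\A-\BB\|=o(\sqrt{mn})$.

For $\cG=\cE_0$ we obtain (i). If (ii) failed, then along some sequence of sizes
the matrices with no approximation within $\eps\sqrt{mn}$ would form such sets
$\cG$, a contradiction.
\qed
\end{pf}

For the uniform distribution on $\{0,1\}$, part (ii) is the counting statement
given in the Introduction.

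Under their assumption on the clusters, the authors of~\cite{BFK} obtain
$\|\A-B\|=\cO(\sqrt{m+n})$. This order cannot be reached in Theorem~\ref{main} in
general. The example sits at the critical point of the phase diagram
of~\cite{LZ}.

\begin{prop}\label{sharp}
Let the entries be 1 with probability $1/(1+e^2)$ and 0 otherwise. Let $m=n$,
$k=1$ and $\theta_1=1/2$. Then $\theta$ is regular. For all fixed $N$ and $D$, the
conditional probability given $\cE$ that $\A$ is within $D\sqrt n$ of an $N$-block
blown up matrix in spectral norm tends to zero.
\end{prop}

\begin{pf}
Here $I'(1/2)=2$ and $I''(w)=1/(w(1-w))$. Hence
\begin{equation}\label{quartic}
 0\le I(w)-I(\tfrac12)-2(w^2-\tfrac14)\le C(w-\tfrac12)^4 .
\end{equation}
Since $\|M\|_2\ge\sigma_1(M)$, the lower bound and the constant kernel give
$I(\frac12)+2(t^2-\frac14)\le\varphi(t)\le I(t)$ for $0<t\le1$. So $\theta$ is
regular.

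Let $w_i$ be the row means of $\A$. As $s_1(\A)^2\ge n\sum_iw_i^2$, the event $\cE$
occurs if $\sum_i(w_i^2-\frac14)\ge0$. Choose values $w_1,w_2,\dots$ in turn, all
within $n^{-1/4}$ of $\frac12$. Take $w_i\ge\frac12$ if
$\sum_{h<i}(w_h^2-\frac14)<\frac12$, and $w_i\le\frac12$ otherwise. For large $n$
the partial sums stay in $[0,1]$, and there are at least $n^{3/4}/2$ choices at
each step. By Stirling's formula a value $w$ has probability at least
$cn^{-1/2}e^{-nI(w)}$. With~(\ref{quartic}) we get
\begin{equation}\label{gain}
 \PP(\cE)\ge n^{n/4}\exp\{-n^2I(\tfrac12)-\cO(n)\}.
\end{equation}

Now let $A\in\cE$ and $\|A-B\|\le D\sqrt n$, and let $P,P'$ average over the row
and column classes of $B$. Both $A-PA$ and $A-AP'$ have norm at most $D\sqrt n$.
By orthogonality,
$$
 n^2/4\le\|A\|^2\le\|PA\|^2+D^2n\le\|PAP'\|^2+2D^2n .
$$
So~(\ref{quartic}) gives $\cI(PAP')\ge I(\frac12)-4D^2/n$. There are at most
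$N^{2n}(n^2+1)^{N^2}$ choices for the partitions and the block sums. By Chernoff's
inequality, each has probability at most $\exp\{-n^2\cI(PAP')\}$. The total is at
most $\exp\{-n^2I(\frac12)+\cO(n)\}$, which is negligible compared
with~(\ref{gain}).
\qed
\end{pf}

Boundedness of the entries cannot simply be dropped from Theorem~\ref{main}
either. For standard Gaussian entries the singular vectors remain uniformly
distributed on the spheres after the conditioning. Their coordinates are
asymptotically normal, and so the $N$-variances stay bounded away from zero for
every fixed $N$.

The proof of Theorem~\ref{main} does not give explicit values of $N$ and
$\gamma$. We do not know whether that theorem extends to the thresholds that are
not regular, or whether Theorem~\ref{main0}, with $N_0$ allowed to depend on
$\rho$ and $\theta$, extends to all bounded distributions.

\end{document}
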